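# Sharp order bounds for quadratic-bilinear models of uniform Toda and Fermi–Pasta–Ulam–Tsingou lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Toda lattice serves as a benchmark for structure-preserving reduction of quadratic-bilinear systems. We ask how small a reduced model of such a lattice can be, by any method. We treat sufficiently long uniform lattices that are forced and observed at one end. For fixed $k$, the first $k$ symmetric transfer functions are to be approximated within $\varepsilon\le\delta^2$ at frequencies with a small real part $\delta>0$. Without damping, the least order is $\Theta(\log(1/\delta)\log(1/\varepsilon))$ if the spring force agrees with a Toda or linear force up to degree $k$. For every other force it is $\Theta(\delta^{-1}\log(1/\varepsilon))$, so cutting off the lattice is optimal up to a constant. For $k\ge3$, damping of size $\delta$ moves the Toda lattice into the second case. The small models are explicit, quadratic and locally asymptotically stable. Projections of the standard second-order lifting of the undamped Toda lattice need order $\Omega(\delta^{-1}\log(1/\varepsilon))$, whatever bases are used.

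**Novelty statement.** We determine, up to constants, the least order of quadratic-bilinear approximations for these lattices. The construction uses integrability. The main lower bound shows that wave resonances create poles which no small model can follow.

## 1 Introduction

Many mechanical structures are modeled by long chains of masses and nonlinear springs. A uniform chain that is forced and observed at one end is described by

$$
\ddot q_j+\gamma\dot q_j=z_{j-1}-z_j,\qquad z_j=F(q_j-q_{j+1}),\qquad j=1,\dots,\ell, \tag{1}
$$

with input $z_0=u$, output $y=\dot q_1$, a wall $q_{\ell+1}=0$ and damping $\gamma\ge0$. The force $F$ is real and smooth, with $F(0)=0$ and $F'(0)=1$. We also allow $\ell=\infty$. Polynomial forces give the Fermi–Pasta–Ulam–Tsingou lattices. The Toda lattice [16] has

$$F_\kappa(\rho)=(e^{\kappa\rho}-1)/\kappa,$$

and we put $F_0(\rho)=\rho$.

Model reduction replaces (1) by a system with few states. We consider quadratic-bilinear surrogates of order $r$,

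$$
\begin{aligned}
&M\ddot q+D\dot q+Kq+H_{\rm pp}(q\otimes q)+H_{\rm pv}(q\otimes\dot q)+H_{\rm vp}(\dot q\otimes q)+H_{\rm vv}(\dot q\otimes\dot q)\\
&\qquad=(N_{\rm p}q+N_{\rm v}\dot q+B_{\rm u})u,\qquad\quad \hat y=C_{\rm p}q+C_{\rm v}\dot q,
\end{aligned}\tag{2}
$$

where $q(t)\in\mathbb C^r$ and $\mathcal K(s)=s^2M+sD+K$ is invertible for some $s$. First-order quadratic-bilinear systems are included, by taking $M=0$ or by regarding their state as $\dot q$.

Such surrogates are commonly obtained by interpolating multivariate transfer functions [3, 4, 9]. Benner, Gugercin and Werner [5] extended this approach to structured systems such as (2); see [8] for polynomial nonlinearities. They lift a Toda lattice to the form (2), project it, and report errors for the first two transfer functions. These works give sufficient conditions for interpolation. They leave open which order a given accuracy requires, and we know of no earlier answer for nonlinear lattices.

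Here we answer that question for (1). Let $r_k(\delta,\varepsilon)$ be the least order of a model (2) whose symmetric transfer functions satisfy

$$
|G_m-\widehat G_m|\le\varepsilon\quad\text{on }(\delta+i\mathbb R)^m,\qquad m=1,\dots,k. \tag{3}
$$

Error bounds are always required only where the transfer functions are defined. The shift $\delta$ corresponds to a time horizon of length $1/\delta$. For fixed $F$ and $k$, small $\delta$, $\varepsilon\le\delta^2$ and $\ell\ge C\delta^{-1}\log(1/\varepsilon)$, Theorem 3 gives the following orders, up to constant factors.

| Lattice | $r_k(\delta,\varepsilon)$ |
|---|---|
| $\gamma=0$, and $F$ agrees with some $F_\kappa$ up to degree $k$ | $\log(1/\delta)\log(1/\varepsilon)$ |
| $\gamma=0$, any other $F$ | $\delta^{-1}\log(1/\varepsilon)$ |
| $\gamma=\delta$, $k\ge3$, and $F$ has a nonlinear term of degree at most $k$ | $\delta^{-1}\log(1/\varepsilon)$ |

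Every force agrees with some $F_\kappa$ up to degree two. The first two transfer functions of an undamped lattice therefore always admit small models, and the obstruction begins at level three.

For the undamped Toda lattice, the dependence on $1/\delta$ in the first row is exponentially better than that of any projection of the lifted system used in [5]. For the damped Toda lattice, the lower bound also holds on the imaginary axis. The benchmark in [5] allows nonuniform coefficients and other outputs, which we do not treat.

Several ideas come from other areas:

- Describing Toda dynamics by a continued fraction, the Weyl function, goes back to Moser [14]. Spectral methods for the forced lattice appear in [6, 10]. Integrability is used in [18] to derive exact boundary conditions for the cubic Schrödinger equation.
- Linear boundary kernels are compressed to few poles in [2, 12], in the latter by contour quadrature.
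- The four-wave resonances of (1), and their cancellation for the undamped Toda force, are known from kinetic theory [7, 13]. The general connection with integrability is due to Zakharov and Schulman [17].
- The length–area method and the Bernstein–Walsh and two-constants inequalities are classical [1].

Our contributions are the finite nonlinear model with its error and stability analysis, the passage from a resonance to a sharp order bound, and the exact resonant coefficient under damping.

Section 2 collects the facts we need about transfer functions. Section 3 constructs the small models, and Section 4 proves the lower bounds. They are combined in Section 5.

## 2 Mathematical preliminaries

This section describes the transfer functions of (1) and (2). The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $F$ and $k$.

### 2.1 Symmetric transfer functions

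We use the growing exponential approach [15] in algebraic form. Given $s_1,\dots,s_k$, let

$$\mathcal A=\mathbb C[e_1,\dots,e_k]/(e_1^2,\dots,e_k^2).$$

For $I\subseteq\{1,\dots,k\}$ put $e_I=\prod_{a\in I}e_a$ and $s_I=\sum_{a\in I}s_a$. The rule $\partial e_I=s_Ie_I$ defines a derivation of $\mathcal A$. Thus $e_a$ represents an infinitesimal multiple of $e^{s_at}$.

Set $u=e_1+\dots+e_k$, replace time derivatives by $\partial$, and solve the state equations in $\mathcal A$ with zero constant terms. A subscript $I$ denotes the coefficient of $e_I$. Then

$$G_m(s_1,\dots,s_m)=y_{\{1,\dots,m\}}/m!.$$

For (2), this is the recursion

$$
\mathcal K(s_I)q_I=B_{\rm u}u_I+\sum_{\emptyset\ne J\subsetneq I}\Big(\mathcal H(s_J,s_{I\setminus J})(q_J\otimes q_{I\setminus J})+(N_{\rm p}+s_JN_{\rm v})q_Ju_{I\setminus J}\Big),
$$

where $\mathcal H(s,s')=-(H_{\rm pp}+s'H_{\rm pv}+sH_{\rm vp}+ss'H_{\rm vv})$ and $\hat y_I=(C_{\rm p}+s_IC_{\rm v})q_I$. It reproduces [5, Definition 1], except that the third function there is half of ours.

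**Lemma 1.** *Consider a model (2) of order $r$. Fix $s_2,\dots,s_m$ such that $\mathcal K(s_I)$ is invertible for all nonempty $I\subseteq\{2,\dots,m\}$. Then*

$$\widehat G_m\prod_{1\in I\subseteq\{1,\dots,m\}}\det\mathcal K(s_I)$$

*is a polynomial in $s_1$, and $\widehat G_m=O(|s_1|^{2mr})$ as $s_1\to\infty$.*

*Proof.* Expand the recursion. In each term, the index sets that contain $1$ form a strictly increasing chain of length at most $m$. Each such set contributes one factor $\mathcal K(s_I)^{-1}=O(|s_1|^{2r-2})$ and one factor that is affine in $s_1$. No other factor depends on $s_1$. ∎

### 2.2 Transfer functions of the lattice

Write $F^{-1}(z)=z+b_2z^2+b_3z^3+\cdots$ as a Taylor series. For $F_\kappa$, the coefficients are $b_m^\kappa=(-\kappa)^{m-1}/m$. Using principal square roots, define

$$
p(s)=s^2+\gamma s,\qquad \mu(s)=\frac{\sqrt{s^2+4}-s}{2},\qquad \lambda(s)=\mu\big(\sqrt s\,\sqrt{s+\gamma}\big)^2,
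$$

and abbreviate $[\lambda]=\lambda-2+\lambda^{-1}$.

The function $\mu$ maps the right half-plane onto the right half of the unit disc, and $1/\mu-\mu=s$. Hence $[\lambda(s)]=p(s)$ and $1/|\mu|-|\mu|\ge\operatorname{Re}s$. The latter gives

$$
|\lambda(s)|\le e^{-h/2}\qquad\text{if }0<h\le1\text{ and }\operatorname{Re}\big(\sqrt s\sqrt{s+\gamma}\big)\ge h. \tag{4}
$$

The condition holds when $\operatorname{Re}s\ge h$, since $\operatorname{Re}(\sqrt a\sqrt b)\ge\sqrt{\operatorname{Re}a\operatorname{Re}b}$ in the right half-plane.

Let $\Delta$ be the second difference in $j$, and put $\psi_j=\sum_{m\ge2}b_mz_j^m$. Subtracting consecutive equations in (1) gives

$$
(p(s_I)-\Delta)z_I=-p(s_I)\psi_I,\qquad z_{I,0}=u_I,\qquad z_{I,\ell+1}=z_{I,\ell}, \tag{5}
$$

and $(s_I+\gamma)y_I=u_I-z_{I,1}$. For $\ell=\infty$ we take the bounded solution. The sequence $\psi_I$ involves only the $z_J$ with $J\subsetneq I$.

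**Lemma 2.** *Let $0<h\le1$. Suppose that $|\lambda(s_I)|\le e^{-h}$ and $|s_I+\gamma|\ge h$ for all nonempty $I$. Then the outputs for lengths $\ell$ and $\infty$ satisfy*

$$|y_I^{(\infty)}|\le Ch^{-C},\qquad |y_I^{(\ell)}-y_I^{(\infty)}|\le Ch^{-C}e^{-h\ell/2}.$$

*Proof.* We show by induction on $|I|$ that both solutions $z_I$ are bounded by $Ch^{-C}$, and that they differ by at most $Ch^{-C}e^{-h(\ell-j)/2}$ at the sites $j\le\ell$. Write $\lambda=\lambda(s_I)$.

For $|I|=1$, the solutions are $\lambda^j$ and $(\lambda^j+\lambda^{2\ell+1-j})/(1+\lambda^{2\ell+1})$, and the claim holds.

For $|I|\ge2$, extend $\psi_I$ from the sites $j\ge1$ to $\mathbb Z$, oddly about $0$ and, for finite $\ell$, evenly about $\ell+\frac12$. Then (5) is solved by

$$
z_{I,j}=-\frac{1-\lambda}{1+\lambda}\sum_{l\in\mathbb Z}\lambda^{|j-l|}\psi_{I,l}. \tag{6}
$$

By induction, the two extensions are bounded by $Ch^{-C}$. They differ by at most $Ch^{-C}e^{-h(\ell-|l|)/2}$ for every $l\in\mathbb Z$; for $|l|>\ell$ this follows from boundedness. The convolution (6) preserves both estimates up to a factor $Ch^{-2}$. Taking $j=1$ completes the proof. ∎

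For $\ell=\infty$, formula (6) yields

$$
y_I=s_I\sum_{j\ge1}\lambda(s_I)^j\psi_{I,j},\qquad |I|\ge2. \tag{7}
$$

If also $\gamma=0$, then $G_1(s)=(1-\mu^2)/s=\mu(s)$.

The simplest reduction method is to shorten the lattice.

**Corollary 1.** *For all $\gamma\ge0$, all $\ell$ and $0<\varepsilon\le\delta\le\frac12$, we have $r_k(\delta,\varepsilon)\le C\delta^{-1}\log(1/\varepsilon)$.*

*Proof.* By (4) and Lemma 2, a lattice with at most $C\delta^{-1}\log(1/\varepsilon)$ particles satisfies (3). Replacing $F$ by its Taylor polynomial of degree $k$ does not change $G_1,\dots,G_k$. With $\rho_j=q_j-q_{j+1}$, the variables $\dot q_j,\rho_j,\rho_j^2,\dots,\rho_j^k$ then obey a first-order quadratic system. ∎

## 3 Small models for the undamped Toda lattice

In this section $\gamma=0$, $\ell=\infty$ and $F=F_\kappa$. We first replace the lattice by a family of scalar Riccati equations indexed by a contour. We then keep finitely many of them.

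### 3.1 A Riccati representation

**Proposition 1.** *Let $\kappa=1$ and $\operatorname{Re}s_a>0$ for all $a$, and let $y\in\mathcal A$ be the output of the lattice. Define rational functions $x_I(\zeta)$ recursively by $x_\emptyset=0$ and*

$$
\partial x=(\zeta-\zeta^{-1})x+\zeta^{-1}y+u+x(x-y). \tag{8}
$$

*Then the finite poles of $x_I$ lie among the points $1/\mu(s_J)$ with $\emptyset\neq J\subseteq I$, and $x_I(0)=y_I$.*

*Proof.* The recursion divides by $\zeta$ and by $s_J-\zeta+\zeta^{-1}$, whose zeros are $1/\mu(s_J)$ and $-\mu(s_J)$. So it suffices to find a solution of (8) that is holomorphic in the unit disc and equals $y$ at $0$.

Put $v_j=\partial q_j$ and $a_j=1+z_j$. For $j\ge1$,

$$\partial v_j=a_{j-1}-a_j,\qquad \partial a_j=a_j(v_j-v_{j+1}).$$

For $|\zeta|<1$, we seek $X_j\in\mathcal A$ without constant term such that

$$X_j=v_j+\zeta\,\frac{z_j+\zeta X_{j+1}}{1-\zeta X_{j+1}},\qquad j\ge1.$$

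The coefficient of $e_I$ reads $X_{I,j}=\zeta^2X_{I,j+1}+f_{I,j}$. Here $f_{I,j}$ is a polynomial in $\zeta$, the coefficients of $v_j$ and $z_j$, and the $X_{J,j+1}$ with $J\subsetneq I$. Inductively, $X_{I,j}=\sum_{l\ge0}\zeta^{2l}f_{I,j+l}$ defines a solution. It is holomorphic in $\zeta$ and bounded in $j$, locally uniformly in $\zeta$. Also $X_1(0)=y$.

For $\zeta\ne0$ put $P_j=\zeta^{-1}-X_j$ and $Q_j=a_j/P_{j+1}$. The equation for $X_j$ becomes

$$v_j+P_j+Q_j=\zeta+\zeta^{-1}. \tag{9}$$

Define $E_j=\partial P_j+a_{j-1}-P_jQ_j$. Logarithmic differentiation and (9) give

$$
\partial Q_j=Q_j\Big(v_j-v_{j+1}+Q_j-Q_{j+1}-\frac{E_{j+1}}{P_{j+1}}\Big)=a_j-P_jQ_j-\frac{Q_j}{P_{j+1}}E_{j+1}.
$$

Differentiating (9) therefore yields $E_j=(Q_j/P_{j+1})E_{j+1}$.

The constant term of $Q_j/P_{j+1}$ is $\zeta^2$. If all coefficients indexed by proper subsets of $I$ vanish, then $E_{I,j}=\zeta^2E_{I,j+1}$, and boundedness forces $E_{I,j}=0$. Hence all $E_j$ vanish. By (9), the identity $E_1=0$ is (8) for $X_1$. ∎

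### 3.2 Discretizing the contour

For $-\pi\le\varphi\le\pi$ put

$$
\zeta(\varphi)=e^{i\varphi-\cos\varphi},\qquad \nu(\varphi)=\zeta-\zeta^{-1},\qquad w(\varphi)=\frac{1-i\sin\varphi}{2\pi}.
$$

The curve $\zeta$ encloses $0$ and the left half of the unit disc. It excludes every point $1/\mu(s)$ with $\operatorname{Re}s>0$. Since $w\,d\varphi=d\zeta/(2\pi i\zeta)$, Proposition 1 and Cauchy's formula give

$$
y=\int_{-\pi}^{\pi}x(\zeta(\varphi))\,w(\varphi)\,d\varphi. \tag{10}
$$

This relation closes (8). The curve was chosen so that

$$
\operatorname{Re}\nu(\varphi)=-2\cos\varphi\,\sinh(\cos\varphi)\le-2\cos^2\varphi,\qquad \nu(\tfrac\pi2+t)=2i-2t^2+O(t^4). \tag{11}
$$

The function $\nu'/\cos$ is entire and periodic, hence bounded for $|\operatorname{Im}\varphi|\le1$. So there is $c_0\in(0,\frac12]$ such that, for real $\varphi_0$ and $0<\delta\le1$,

$$
|\nu(\varphi)-\nu(\varphi_0)|\le\tfrac12(\cos^2\varphi_0+\delta)\quad\text{on the disc}\quad|\varphi-\varphi_0|\le c_0(|\cos\varphi_0|+\sqrt\delta). \tag{12}
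$$

Partition $[-\pi,\pi]$ symmetrically into intervals, with $0$ and $\pm\pi/2$ among the endpoints. Require the length of each interval to be at most half the radius of the disc (12) about its midpoint. Geometric grading towards $\pm\pi/2$ achieves this with $O(\log(1/\delta))$ intervals. Let $\Omega$ be the union of their discs.

On each interval we use the $n$-point Gauss–Legendre rule. Denote all the nodes by $\varphi_l$ and their weights by $\alpha_l>0$. For $f$ holomorphic on $\Omega$, comparison with Taylor polynomials of degree $2n-1$ gives

$$
\Big|\int_{-\pi}^{\pi}f\,d\varphi-\sum_l\alpha_lf(\varphi_l)\Big|\le C\,16^{-n}\sup_\Omega|f|. \tag{13}
$$

With $\zeta_l=\zeta(\varphi_l)$, $\nu_l=\nu(\varphi_l)$ and $w_l=\alpha_lw(\varphi_l)$, the reduced model is

$$
\dot{\hat x}_l=\nu_l\hat x_l+\zeta_l^{-1}\hat y+u+\kappa\,\hat x_l(\hat x_l-\hat y),\qquad \hat y=\sum_lw_l\hat x_l. \tag{14}
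$$

Its equations occur in conjugate pairs, so it has a real realization of the same order.

**Theorem 1.** *Fix $k$ and $\kappa$. For sufficiently small $\delta$, $0<\varepsilon\le\delta$ and $n=\lceil C\log(1/\varepsilon)\rceil$, the model (14) has order $O(\log(1/\delta)\log(1/\varepsilon))$, and its linear part is asymptotically stable. Its first $k$ transfer functions differ from those of the undamped semi-infinite lattice with force $F_\kappa$ by at most $\varepsilon$ whenever all $\operatorname{Re}s_a\ge\delta$.*

*Proof.* For both systems, the $m$-th transfer function is $\kappa^{m-1}$ times that for $\kappa=1$. We may therefore take $\kappa=1$. Note that $\sum|w_l|\le\sqrt2$, $|\zeta_l^{-1}|\le e$ and $\operatorname{Re}\nu_l<0$.

*Stability.* The matrix $A$ of the linear part satisfies

$$
\det(s-A)=\chi(s)\prod_l(s-\nu_l),\qquad \chi(s)=1-\sum_l\frac{w_l}{\zeta_l(s-\nu_l)}.
$$

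We show that $|\chi|\ge\frac14$ for $\operatorname{Re}s\ge0$.

First consider $s$ near $2i$, and write $\varphi=\frac\pi2+t$. By (11), we can fix $t_0>0$ such that for $0<|t|\le t_0$,

$$|\arg(2i-\nu)|\le\pi/16,\qquad |2i-\nu|\le3t^2,$$

and the argument of $w/\zeta$ varies by at most $\pi/8$. Let $\operatorname{Re}s\ge0$ and $|s-2i|\le\varrho^2$, where $\varrho\le t_0$ is small and $\delta\le\varrho^2$.

The nodes with $|t|>t_0$ contribute $O(1)$ to $\chi$, uniformly in $\varrho$. For the other nodes, the numbers $s-\nu_l=(s-2i)+(2i-\nu_l)$ lie in a sector of opening at most $9\pi/16$. Their terms in $\chi$ thus lie in a sector of opening at most $11\pi/16$. The modulus of their sum is then at least $c$ times the sum of their moduli. The nodes with $|t|\le\varrho$ have total weight $\sum\alpha_l\ge\varrho$ and satisfy $|s-\nu_l|\le4\varrho^2$. Hence $|\chi(s)|\ge c/\varrho-C$. Fix $\varrho$ so that this is at least $1$. The same bound holds near $-2i$ by symmetry.

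Now let $\operatorname{Re}s>0$ and $|s\pm2i|>\varrho^2$. On a disc (12) with $\cos^2\varphi_0\ge\delta$, we have $\operatorname{Re}\nu\le-\delta$. On the other discs, $\nu=\pm2i+O(\delta)$. So $|s-\nu|\ge\delta$ on $\Omega$ for small $\delta$. By (13), $\chi(s)$ is within $C\delta^{-1}16^{-n}\le\frac14$ of

$$
1-\frac1{2\pi i}\oint\frac{d\zeta}{\zeta(1+s\zeta-\zeta^2)}=\frac1{1+\mu(s)^2}.
$$

The integral is evaluated at its only exterior pole, $1/\mu(s)$. The right side has modulus at least $\frac12$. By continuity, the bound on $\chi$ extends to the imaginary axis. This proves stability.

The linear system $(s-A)x=f$ implies $\chi(s)\sum w_lx_l=\sum w_lf_l/(s-\nu_l)$. Hence, in the maximum norm,

$$\|(s-A)^{-1}\|_\infty\le C\delta^{-2}\qquad(\operatorname{Re}s\ge\delta). \tag{15}$$

*Accuracy.* On $\Omega$ we have $\operatorname{Re}\nu\le\delta/2$, so $|s_I-\nu|\ge\delta/2$. Lemma 2 and induction in (8) give $|x_I(\zeta(\varphi))|\le C\delta^{-C}$ there. Put $\xi_l=x(\zeta_l)$ and $\tau=\sum w_l\xi_l-y$. By (10) and (13),

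$$|\tau_I|\le C\delta^{-C}16^{-n}.$$

The vector $\xi$ satisfies the state equations (14) with the additional term $\tau(\xi_l-\zeta_l^{-1})$ on the right. The quadratic part of (14) is bounded in the maximum norm by an absolute constant. Subtracting the two systems and using (15), induction on $|I|$ gives

$$\|\hat x_I-\xi_I\|_\infty\le C\delta^{-C}16^{-n}.$$

A bound of the same form follows for $\hat y_I-y_I$. Since $\varepsilon\le\delta$, it is at most $\varepsilon$ for the stated $n$. ∎

## 4 Lower bounds on the reduced order

We begin with the first transfer function, which suffices to show that Theorem 1 is sharp and to limit projection methods. We then turn to the obstruction at the higher levels.

### 4.1 The first transfer function

**Proposition 2.** *Let $\delta$ be sufficiently small and $0<\varepsilon\le\delta$. If a rational function $f$ of degree at most $2r$ satisfies $|f-\mu|\le2\varepsilon$ on $\delta+i\mathbb R$, then*

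$$r\ge c\log(1/\delta)\log(1/\varepsilon).$$

*If $f$ is also odd, then $r\ge c\,\delta^{-1}\log(1/\varepsilon)$.*

*Proof.* The rational function

$$Z(\xi)=\frac{f(\xi^{-1}-\xi)-\xi}{f(\xi^{-1}-\xi)+\xi^{-1}}$$

has degree at most $4r+2$ and satisfies $Z(-1/\xi)=1/Z(\xi)$. On the curve $\Gamma=\mu(\delta+i\mathbb R)$ we have $|\xi+\xi^{-1}|=|s^2+4|^{1/2}\ge\sqrt{2\delta}$. Thus

$$|Z|\le2\varepsilon/\sqrt\delta\le2\sqrt\varepsilon=:e^{-L}\quad\text{on }\Gamma,\qquad |Z|\ge e^L\quad\text{on }-1/\Gamma.$$

Let $g=|Z'/Z|$ where $e^{-L}<|Z|<e^L$, and $g=0$ elsewhere. The area formula gives

$$\iint g^2\,dA\le4\pi L(4r+2). \tag{16}$$

Along any path from $\{|Z|\le e^{-L}\}$ to $\{|Z|\ge e^L\}$ we have $\int g\,|d\xi|\ge2L$.

Both $\Gamma$ and $-1/\Gamma$ pass within $C\sqrt\delta$ of $-i$, and both contain points at distance more than $1$ from $-i$. So each circle $|\xi+i|=\varrho$ with $C\sqrt\delta\le\varrho\le1$ meets both curves. The Cauchy–Schwarz inequality on these circles gives

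$$\iint g^2\,dA\ge\int_{C\sqrt\delta}^1\frac{(2L)^2}{2\pi\varrho}\,d\varrho\ge cL^2\log(1/\delta).$$

Together with (16), this proves the first claim.

If $f$ is odd, then $Z$ is even, so $|Z|\ge e^L$ on $1/\Gamma$. For $|\varphi|\le\pi/4$, define $\varrho<1$ by $(\varrho^{-1}-\varrho)\cos\varphi=\delta$. The radial segment from $\varrho e^{i\varphi}$ to $\varrho^{-1}e^{i\varphi}$ joins $\Gamma$ to $1/\Gamma$, and $\int_\varrho^{1/\varrho}dt/t\le\sqrt2\,\delta$. By Cauchy–Schwarz,

$$\int_\varrho^{1/\varrho}g(te^{i\varphi})^2\,t\,dt\ge\frac{(2L)^2}{\sqrt2\,\delta}.$$

Integrating in $\varphi$ and using (16) proves the second claim. ∎

### 4.2 Approximating a resonant pole

The next lemma measures how many poles must lie near a given pole in order to approximate it. For $d>0$ define

$$g_d(\beta)=\log\Big|\frac{id-\bar\beta}{id-\beta}\Big|\quad\text{if }\operatorname{Im}\beta>0,$$

and $g_d(\beta)=0$ for all other $\beta$, including $\infty$.

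**Lemma 3.** *Let $0<d\le\frac12$. Let $R$ be holomorphic on the closed unit disc, with $|R|\le1$ and $R(id)\ne0$. Let $f$ be rational, with its poles on the Riemann sphere contained, with multiplicity, in a list $\beta_1,\dots,\beta_n$. If $|f(x)-R(x)/(x-id)|\le\varepsilon$ on $[-1,1]$, then*

$$
\sum_{j=1}^ng_d(\beta_j)+2d(n+1)\ge\log\frac{|R(id)|}{2d\varepsilon}-2d\log\Big(2+\frac2\varepsilon\Big).
$$

*Proof.* We may discard listed points that are not poles, and assume that $id$ is not a pole. Let $g(x,\beta)$ be the Green function of the complement of $[-1,1]$ in the sphere. Put

$$U=g(\cdot,\infty)+\sum_jg(\cdot,\beta_j),\qquad f_1=(x-id)f.$$

On $[-1,1]$ we have $|f_1|\le1+2\varepsilon$. The maximum principle gives $|f_1|\le(1+2\varepsilon)e^U$ everywhere.

The function $\log|(f_1-R)/(x+id)|-U$ extends subharmonically to the upper half-disc. It is at most $\log\varepsilon$ on the diameter and at most $\log(2+2\varepsilon)$ on the semicircle. The harmonic measure of the semicircle at $id$ is $\frac4\pi\arctan d\le2d$. Since $f_1(id)=0$, we obtain

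$$\log\frac{|R(id)|}{2d}-U(id)\le\log\varepsilon+2d\log(2+2/\varepsilon).$$

It remains to prove $g(id,\beta)\le g_d(\beta)+2d$. The map $x=(\xi+\xi^{-1})/2$ takes the unit disc onto the complement of $[-1,1]$, and its lower half onto the upper half-plane. The preimage of $id$ is $-i\varrho$, where $\varrho^{-1}-\varrho=2d$ and $\varrho\ge\frac12$.

The reflection formula for the Green function of a half-disc shows that $g(id,\beta)-g_d(\beta)$ is the Green function of the disc at $(-i\varrho,a)$. Here $a$ is the preimage of $\beta$ or its conjugate, whichever has $\operatorname{Im}a\ge0$. This value is

$$
\frac12\log\Big(1+\frac{(1-\varrho^2)(1-|a|^2)}{|a+i\varrho|^2}\Big)\le\frac{1-\varrho^2}{2\varrho^2}=\frac d\varrho\le2d.\qquad∎
$$

The poles to be approximated come from geometric series in (7). For $m\ge3$ put

$$\Lambda(s)=\lambda(s_1)\cdots\lambda(s_m)\,\lambda(s_1+\dots+s_m).$$

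For $\gamma=0$ and $0<|\omega|<2$, we have $\lambda(i\omega)=e^{-2i\theta(\omega)}$ with $\theta(\omega)=\arcsin(\omega/2)$. Near such a point, $\lambda=\mu(s\sqrt{1+\gamma/s})^2$ is holomorphic in $(s,\gamma)$.

We now choose a resonance. Fix $0<t<1/m$ so small that $m\theta(t)>\theta((m-2)t)$. Set $\omega_2^*=\dots=\omega_m^*=t$ and consider

$$\Phi(\omega)=\theta(\omega_1)+\dots+\theta(\omega_m)+\theta(\omega_1+\dots+\omega_m).$$

This is positive at $\omega_1=-(m-2)t$. By strict convexity of $\theta$ on $[0,2)$, it is negative at $\omega_1=-(m-1)t$. Let $\omega_1^*$ be a zero between these values. Then $\Lambda(i\omega^*)=1$ for $\gamma=0$. All nonempty subset sums of $\omega^*$ lie in $(-1,1)\setminus\{0\}$, and $|\omega_1^*|>t$.

**Proposition 3.** *Fix $m\ge3$, a sufficiently small neighborhood $\mathcal U$ of $i\omega^*$ in $\mathbb C^m$, and $C_1>0$. Let $\delta,\gamma\ge0$, with $h=\delta+\gamma>0$ sufficiently small. Let $R$ be holomorphic on $\mathcal U$, with $|R|\le C_1$ everywhere and $|R|\ge\eta>0$ where $\Lambda=1$. If a model (2) of order $r\ge1$ satisfies*

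$$\Big|\widehat G_m-\frac R{1-\Lambda}\Big|\le\varepsilon\quad\text{on }\mathcal U\cap(\delta+i\mathbb R)^m,$$

*then*

$$
Chr\ge\log\frac\eta{h\varepsilon}-C-Ch\log(2+1/\varepsilon). \tag{17}
$$

*The constants and the threshold for $h$ depend only on $m$, $\mathcal U$ and $C_1$.*

*Proof.* Since $\partial\Phi/\partial\omega_1>0$, the implicit function theorem gives a holomorphic function $\sigma(s_2,\dots,s_m;\gamma)$ such that $(1-\Lambda)/(s_1-\sigma)$ is holomorphic and nonzero near $(i\omega^*,0)$. It is purely imaginary for imaginary $s_2,\dots,s_m$ and $\gamma=0$.

Put $s_a=\delta+i\omega_a$ for $a\ge2$, with $(\omega_2,\dots,\omega_m)$ in a small fixed cube about $(t,\dots,t)$. Then $\operatorname{Re}\sigma=O(h)$. Also $\operatorname{Re}\sigma<\delta$, because $|\Lambda|<1$ when all real parts are at least $\delta$.

At the center of the cube and for $h=0$,

$$
\frac{\partial\operatorname{Im}\sigma}{\partial\omega_2}=-\frac{\theta'(t)+\theta'(\sum_a\omega_a^*)}{\theta'(\omega_1^*)+\theta'(\sum_a\omega_a^*)}\in(-1,0). \tag{18}
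$$

For a small cube and small $h$, this derivative stays away from $0$ and $-1$.

Fix $\omega_3,\dots,\omega_m$ such that $\mathcal K(s_I)$ is invertible for all nonempty $I\subseteq\{3,\dots,m\}$. Lemma 1 then applies for all but finitely many $\omega_2$. With a small fixed $\varrho>0$, substitute

$$s_1=\delta+i\operatorname{Im}\sigma+i\varrho x,\qquad d=(\delta-\operatorname{Re}\sigma)/\varrho.$$

Then $s_1-\sigma=i\varrho(x-id)$ and $0<d\le d_0:=Ch$. After division by a fixed constant, $R/(1-\Lambda)$ has the form $\widetilde R(x)/(x-id)$, with $|\widetilde R|\le1$ on the closed unit disc and $|\widetilde R(id)|\ge c\eta$.

By Lemma 1, the poles of $\widehat G_m$ in the variable $x$ are contained in a list of length at most $Cr$. Its finite members are

$$
\beta=\frac{\varsigma-|I|\delta}{i\varrho}-\frac1\varrho\Big(\operatorname{Im}\sigma+\sum_{a\in I\setminus\{1\}}\omega_a\Big),\qquad 1\in I,\quad\det\mathcal K(\varsigma)=0.
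$$

Lemma 3 shows that $\sum_\beta g_d(\beta)+Chr$ is at least the right side of (17).

We average this inequality over $\omega_2$. Each $\beta$ has constant imaginary part. By (18), its real part is monotone with speed at least $c$, whether or not $2\in I$. For $\beta=a+ib$ with $b>0$,

$$
g_d(\beta)=\frac12\log\Big(1+\frac{4db}{a^2+(b-d)^2}\Big)\le
\begin{cases}\frac12\log(1+8d_0^2/a^2),&b\le2d_0,\\[2pt] 2d_0b/(a^2+b^2/4),&b>2d_0.\end{cases}
$$

Both bounds have integral at most $4\pi d_0$ over $a\in\mathbb R$. Each pole therefore contributes at most $Ch$ to the average, and (17) follows. ∎

### 4.3 The resonant coefficient at level three

To apply Proposition 3 to damped lattices, we need the numerator of $G_3$ on the resonance. Take $m=3$. Write $\lambda_a=\lambda(s_a)$, $s_4=s_1+s_2+s_3$ and $\lambda_4=\lambda(s_4)$. For $\{a,b,c\}=\{1,2,3\}$, put

$$A_c=p(s_a+s_b),\qquad B_c=[\lambda_a\lambda_b].$$

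**Proposition 4.** *Let $\ell=\infty$ and let $\gamma\ge0$ be small. In a fixed neighborhood of $i\omega^*$, the third transfer function continues to $R/(1-\Lambda)$, where $R$ is holomorphic and bounded uniformly in $\gamma$. On $\{\Lambda=1\}$,*

$$
R=\frac{s_4}6\Big(6b_3-8b_2^2-16\,b_2^2\,\gamma^2\,\frac{s_1s_2s_3(s_4+\gamma)}{\prod_{c=1}^3(A_c-B_c)}\Big). \tag{19}
$$

*The factors $A_c-B_c$ are bounded and bounded away from zero there.*

*Proof.* At $s=i\omega^*$ and $\gamma=0$, with $\theta_a=\theta(\omega_a^*)$,

$$
A_c-B_c=4\sin^2(\theta_a+\theta_b)-4(\sin\theta_a+\sin\theta_b)^2=-16\sin^2\tfrac{\theta_a+\theta_b}2\,\sin\theta_a\sin\theta_b\ne0.
$$

In particular $\lambda(s_a+s_b)\ne\lambda_a\lambda_b$ there. So $\Lambda_c:=\lambda(s_a+s_b)\lambda_c\lambda_4$ stays away from $1$ nearby.

Solving (5) at the second level gives

$$z_{\{a,b\},j}=-2b_2\frac{A_c}{A_c-B_c}\big((\lambda_a\lambda_b)^j-\lambda(s_a+s_b)^j\big).$$

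Moreover, $\psi_{\{1,2,3\},j}=6b_3(\lambda_1\lambda_2\lambda_3)^j+2b_2\sum_c\lambda_c^jz_{\{a,b\},j}$. Hence (7) yields

$$
\frac{6G_3}{s_4}=\Big(6b_3-4b_2^2\sum_c\frac{A_c}{A_c-B_c}\Big)\frac\Lambda{1-\Lambda}+4b_2^2\sum_c\frac{A_c}{A_c-B_c}\,\frac{\Lambda_c}{1-\Lambda_c}. \tag{20}
$$

This proves every assertion except (19).

Suppose $\lambda_1\lambda_2\lambda_3\lambda_4=1$, and put $p_a=[\lambda_a]$. Since $p$ is quadratic and $p(0)=0$,

$$A_1+A_2+A_3=p_1+p_2+p_3+p_4. \tag{21}$$

Let $S$ be the symmetric $3\times3$ matrix with $S_{aa}=p_a$ and $S_{ab}=(A_c-p_a-p_b)/2$. Its determinant is the Gram determinant familiar from scattering kinematics [11]. We claim that, for arbitrary $\lambda_a$ with product $1$ and all $(A_1,A_2,A_3)$ in the plane (21),

$$
4\det S=\sum_cA_c(A_a-B_a)(A_b-B_b)-2\prod_c(A_c-B_c). \tag{22}
$$

The right side expands to $A_1A_2A_3-\sum_cA_cB_aB_b+2B_1B_2B_3$. The left side has cubic part $A_1A_2A_3$ and quadratic part $-(\sum_cA_c)(\sum_cp_cA_c)$. Their difference is therefore affine on the plane (21).

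The right side vanishes at the three points of the plane where two of the $A_c$ equal the corresponding $B_c$. So does the left side, as we now show. Give $\mathbb C^2$ the quadratic form $Q(\alpha,\beta)=\alpha\beta$, and put $P(\lambda)=(\lambda,-1/\lambda)$. Then $Q(P(\lambda)-P(\lambda'))=[\lambda/\lambda']$. Let $V_2,V_1,V_3$ be the consecutive differences of

$$P(1),\quad P(\lambda_2),\quad P(\lambda_2\lambda_1),\quad P(\lambda_2\lambda_1\lambda_3).$$

We have $Q(V_a)=p_a$ and $Q(V_1+V_2+V_3)=p_4$. Thus the numbers $A_c=Q(V_a+V_b)$ satisfy (21), with $A_2=B_2$ and $A_3=B_3$. At this point $S$ is the Gram matrix of three vectors in $\mathbb C^2$, so it is singular. The other two points follow by symmetry.

The three points are not collinear unless $\sum_cB_c=\sum_ap_a$. This equality does not hold identically, since it fails when all $\lambda_a=i$. So (22) holds for generic $\lambda_a$, and by continuity for all.

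For our values of $A_c$, the matrix is $S=\gamma\operatorname{diag}(s_1,s_2,s_3)+(s_as_b)_{a,b}$. Its determinant is $\gamma^2s_1s_2s_3(s_4+\gamma)$. By (22),

$$\sum_c\frac{A_c}{A_c-B_c}=2+\frac{4\gamma^2s_1s_2s_3(s_4+\gamma)}{\prod_c(A_c-B_c)}.$$

Substitution in (20) gives (19). ∎

The Toda force has $6b_3=8b_2^2$. Its resonance cancels for $\gamma=0$ and returns with a coefficient of size $\gamma^2$ under damping.

### 4.4 Lattices without small models

**Theorem 2.** *Fix $F$ and $k\ge3$.*

*(a) Let $\gamma=0$ and $\kappa=F''(0)$. Suppose the Taylor series of $F$ and $F_\kappa$ first differ at degree $m\le k$. Let $\delta>0$ be sufficiently small, $0<\varepsilon\le c/\delta$ and $\ell\ge C\delta^{-1}\log(\delta^{-1}+\varepsilon^{-1})$. Then every model (2) with $|G_m-\widehat G_m|\le\varepsilon$ on $(\delta+i\mathbb R)^m$ has order*

$$r\ge\frac c\delta\log\frac1{\delta\varepsilon}.$$

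*(b) Suppose $b_2,\dots,b_k$ are not all zero. Let $m=3$ if $(b_2,b_3)\ne(0,0)$, and otherwise let $m$ be the first index with $b_m\ne0$. Let $\gamma>0$ be sufficiently small, $0\le\delta\le\gamma$, $0<\varepsilon\le\gamma^2$ and $\ell\ge C\gamma^{-1}\log(1/\varepsilon)$. Then every model (2) with $|G_m-\widehat G_m|\le\varepsilon$ on $(\delta+i\mathbb R)^m$ has order*

$$r\ge\frac c\gamma\log\frac1\varepsilon.$$

*Proof.* (a) Necessarily $m\ge3$. By Lemma 2 we may take $\ell=\infty$, at the cost of doubling $\varepsilon$. The solutions of (5) for $F$ and $F_\kappa$ agree below level $m$. If $G_m^\kappa$ denotes the transfer function for $F_\kappa$, then (7) gives

$$G_m-G_m^\kappa=(b_m-b_m^\kappa)(s_1+\dots+s_m)\frac\Lambda{1-\Lambda}.$$

Subtract from the output of the given model that of the model in Theorem 1 with tolerance $\min(\varepsilon,\delta)$. This parallel connection approximates the right side within $3\varepsilon$. With $L=\log(1/(\delta\varepsilon))$, its order is $r+r_0$, where

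$$r_0\le C\log(1/\delta)\big(L+\log(1/\delta)\big).$$

Proposition 3 applies with $h=\delta$ and a constant $\eta$. It gives

$$C\delta(r+r_0)\ge L-C-C\delta L.$$

The condition $\varepsilon\le c/\delta$ makes $L$ larger than any prescribed constant, so the right side is at least $L/2$. Since $r_0=o(L/\delta)$ as $\delta\to0$, uniformly for $L\ge1$, the claim follows.

(b) Near $i\omega^*$ we have $\sqrt{s_I}\sqrt{s_I+\gamma}=s_I+\gamma/2+O(\gamma^2)$. So (4) and Lemma 2 again allow us to take $\ell=\infty$ there.

For $m=3$, use Proposition 4. If $6b_3\ne8b_2^2$, then $|R|\ge c$ on the resonance. Otherwise $b_2\ne0$, and $|R|\ge c\gamma^2$ there. For $m>3$, formula (7) gives $G_m=b_m(s_1+\dots+s_m)\Lambda/(1-\Lambda)$.

In every case Proposition 3 applies with $\eta=c\gamma^2$ and $\gamma\le h\le2\gamma$. Since $\gamma\ge\sqrt\varepsilon$,

$$C\gamma r\ge\log(\gamma/\varepsilon)-C-C\gamma\log(2+1/\varepsilon)\ge\tfrac14\log(1/\varepsilon).\qquad∎$$

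**Remark 1.** Theorem 2 uses the error only in a fixed small neighborhood of $i\omega^*$, so it also covers band-limited errors over any fixed box about $\omega^*$. Part (b) includes the damped Toda lattice on the imaginary axis.

**Remark 2.** The proof of Lemma 1 applies, with $\mathcal K(s)=s-f_x(0,0)$, to every smooth system $\dot x=f(x,u)$, $\hat y=g(x,u)$ with $r$ states and an equilibrium at the origin. Theorem 2 therefore holds for these models too. Allowing other smooth nonlinearities in the surrogate does not help.

## 5 Minimal reduced orders

We now combine the bounds and compare them with projection. As in [5], the undamped Toda lattice is lifted by differentiating the forces twice:

$$
\ddot q_j=z_{j-1}-z_j,\qquad \ddot z_j=\kappa\dot z_j(\dot q_j-\dot q_{j+1})+(1+\kappa z_j)(z_{j-1}-2z_j+z_{j+1}), \tag{23}
$$

with $z_0=u$ and $z_{\ell+1}=z_\ell$. This is a system (2) of order $2\ell$. Projection with bases $V,W\in\mathbb C^{2\ell\times r}$ replaces $\mathcal K$ by $W^{\mathsf H}\mathcal KV$, and the other coefficients accordingly. The split congruence bases used in [5] are a special case.

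**Theorem 3.** *Fix $F$ and $k\ge1$. Let $\delta>0$ be sufficiently small, $0<\varepsilon\le\delta^2$ and $C\delta^{-1}\log(1/\varepsilon)\le\ell\le\infty$. The following hold with constants depending only on $F$ and $k$.*

*(a) If $\gamma=0$ and $F$ agrees with some $F_\kappa$ up to degree $k$, then*
$$r_k(\delta,\varepsilon)=\Theta\big(\log(1/\delta)\log(1/\varepsilon)\big).$$

*(b) If $\gamma=0$ and $F$ agrees with no $F_\kappa$ up to degree $k$, then*
$$r_k(\delta,\varepsilon)=\Theta\big(\delta^{-1}\log(1/\varepsilon)\big).$$

*(c) If $\gamma=\delta$, $k\ge3$ and the Taylor polynomial of $F$ of degree $k$ is nonlinear, then the order is as in (b).*

*(d) If $\gamma=0$, $F=F_\kappa$ and $\ell<\infty$, then every projection of (23) that satisfies (3), even only for $m=1$, has order at least $c\,\delta^{-1}\log(1/\varepsilon)$.*

*Proof.* In (a), the first $k$ transfer functions are those for $F_\kappa$. The upper bound follows from Theorem 1 and Lemma 2, each with tolerance $\varepsilon/2$. For the lower bound, $\widehat G_1$ has degree at most $2r$ and, by Lemma 2, approximates $\mu$ within $2\varepsilon$. Proposition 2 applies.

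In (b) and (c), the upper bound is Corollary 1 and the lower bound is Theorem 2.

For (d), the system (23) has $D=0$ and $C_{\rm p}=0$, and every projection inherits both properties. Its first transfer function $s\widehat C_{\rm v}(s^2\widehat M+\widehat K)^{-1}\widehat B_{\rm u}$ is therefore odd. The second part of Proposition 2 applies. ∎

The model (14) escapes (d) because it contains damping, which represents the energy that travels down the lattice. It has the form (2), but we claim no symmetry or definiteness for its matrices.

## 6 Conclusions

For long uniform lattices forced and observed at one end, we have determined the least reduced order up to constants, in the parameter range of Theorem 3. On the undamped Toda lattice, the factor $1/\delta$ required by second-order projection can be replaced by $\log(1/\delta)$, and no further. If the force departs from the Toda family within the levels considered, no model (2) improves on a shortened lattice by more than a constant factor. From level three on, the same is true of the Toda lattice with damping $\delta$.

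The results also bear on how reduced models are tested. Without damping, small models for the first two transfer functions exist for every force. Good accuracy at those levels is therefore no evidence that the third can be approximated at a comparable order.

Our estimates concern a fixed number of transfer functions, and the stability of (14) is local. We have not proved time-domain error bounds for inputs of fixed amplitude, and we have run no numerical experiments. Nonuniform lattices and surrogates with time delays also remain open.
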